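# Submodular Function Maximization in Parallel beyond the Multilinear Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chekuri and Quanrud showed that the multilinear relaxation of a monotone submodular function under packing constraints can be approximately solved in polylogarithmically many adaptive rounds. For paths, trees and other solutions built by dynamic programming, this relaxation has a polynomial gap. The standard tool there is the recursive greedy algorithm, whose adaptivity grows with the size of the solution. We show that these problems can also be solved in parallel, with no loss in the approximation ratio.

Our algorithm maximizes a monotone submodular function over the solutions of a recursion tree with $N$ nodes and height $h$, with arbitrary linear side constraints on the marginals. It obtains a $(1-\epsilon)\alpha_h$-approximation in $O(h\log^2(N/\epsilon)/\epsilon^3)$ rounds of $O(N)$ queries, where $\alpha_0=1$ and $\alpha_h=1-e^{-\alpha_{h-1}}$. We prove that $\alpha_h$ is optimal for every $h$, even for sequential algorithms. The multilinear relaxation is the case $h=1$.

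It follows that every polynomial-size dynamic program with polynomial-size solutions admits an $O(\log n/\log\log n)$-approximation in polylogarithmic depth and quasi-polynomial work. In particular, the known quasi-polynomial ratios for submodular orienteering, polymatroid Steiner tree and directed Steiner tree are attainable in polylogarithmic depth.

## 1 Introduction

A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. Throughout, $f$ is also monotone, has $f(\emptyset)=0$, and is given by a value oracle. We want to maximize $f$ over a family of feasible sets. Following Balkanski and Singer [BS18], the *adaptivity* of an algorithm is its number of rounds of queries, where a query may depend only on answers from earlier rounds.

For a cardinality constraint, a $(1-1/e-\epsilon)$-approximation takes $O(\log n/\epsilon^2)$ rounds [BRS19a, EN19]. Chekuri and Quanrud [CQ19a] extended this ratio to the multilinear relaxation under explicit packing constraints. They asked which more general constraints admit parallel algorithms, and whether one framework explains them. Later work improved the number of rounds and handled matroids and their intersections [ENV19, BRS19b, CQ19b].

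All of these algorithms parallelize greedy or continuous greedy, and so they miss some basic constraints. Take $r$ internally disjoint $s$-$t$ paths with $r$ inner vertices each, and let $f(S)$ count the paths whose interior meets $S$. Every $s$-$t$ path has value $1$, while the multilinear extension at the average of the paths is at least $(1-1/e)r$.

The sequential method for such constraints is *recursive greedy*. It enumerates the ways to split a solution into parts and solves the parts one after another, each against the marginal values left by its predecessors. It underlies algorithms for directed Steiner tree [CCC+99], group and polymatroid Steiner tree [CEK06, CZ05], and submodular orienteering [CP05, GN20]. The usual analysis gives a ratio of $1/(h+1)$ for $h$ levels of recursion.

Since each part waits for the previous ones, the adaptivity grows with the size of the solution. Running a parallel greedy algorithm at every level does not help. The round counts multiply to $(\log n)^{\Theta(h)}$, and $h$ is typically close to $\log n$. We know of no earlier algorithm with polylogarithmic adaptivity and a polylogarithmic ratio for submodular orienteering.

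**Our Contribution:** We work with the following abstraction of the recursion. A *recursion tree* $\mathcal T$ is a rooted tree whose internal nodes are *choice nodes* and *union nodes*, and in which every leaf $v$ has a label $E_v\subseteq\mathcal N$. A *plan* is formed from the root downward by taking one child of each choice node reached and all children of each union node reached. The value $f(\pi)$ of a plan $\pi$ is $f$ of the union of its labels. The *height* is the largest number of union nodes on a root-leaf path.

A *flow* is a vector $x\in[0,1]^{\mathcal T}$ such that:

- $x_{\rm root}=1$;
- $x_c=x_v$ for each child $c$ of a union node $v$;
- $\sum_c x_c=x_v$, summing over the children of a choice node $v$.

We round a flow as in [GKR00]: each choice node $v$ independently picks its child $c$ with probability $x_c/x_v$. This gives a random plan with marginals $x$, and $F(x)$ denotes its expected value.

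Side constraints are given by a nonempty polytope $P$ of flows over which linear functions can be optimized efficiently. We compare against
$$\mathrm{OPT}=\max\{\mathbb E f(\pi):\ \pi\text{ is a random plan whose marginals lie in }P\}.$$
When $P$ contains all flows, this is the value of the best plan. Define
$$\alpha_0=1,\qquad \alpha_j=1-e^{-\alpha_{j-1}}.$$
Then $\alpha_1=1-1/e$, $\alpha_h\ge 1/(h+1)$, and $\alpha_h=(2+o(1))/h$. Our main result is the following.

**Theorem 1.1.** *Let $\mathcal T$ have $N$ nodes and height $h\ge1$, and let $M\geq 1$ be a known bound with $f(\mathcal N)\le M\cdot\mathrm{OPT}$. For every $\epsilon\in(0,1/2]$ there is a randomized algorithm with the following properties.*

- *It returns $x\in P$ with $\mathbb E F(x)\ge(1-\epsilon)\,\alpha_h\,\mathrm{OPT}$.*
- *It uses $O(h\log^2(NM/\epsilon)/\epsilon^3)$ adaptive rounds, each with $O(N)$ queries to $f$.*
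- *Its running time is polynomial in $N$, $|\mathcal N|$, $M$ and $1/\epsilon$.*
- *Without side constraints one may take $M=N$. Apart from the oracle, the algorithm then has depth $D=\mathrm{poly}(h,\log N,\log|\mathcal N|,1/\epsilon)$ and work $O(N|\mathcal N|D)$.*

No amount of adaptivity improves the ratio.

**Theorem 1.2.** *For every $h\ge1$ and $\epsilon\in(0,1)$ there are a constant $c>0$ and arbitrarily large recursion trees of height $h$, without side constraints, with the following property. No randomized algorithm making at most $\exp(cN^{1/h})$ queries returns a plan of expected value at least $(\alpha_h+\epsilon)\mathrm{OPT}$ for every $f$.*

Theorem 1.1 applies to every dynamic program. A *dynamic program* has a start state and rules of two kinds: $A\to BC$ for states $A,B,C$, and $A\to E$ for a set $E\subseteq\mathcal N$. A derivation is a finite binary tree of rule applications. Its *size* is the number of binary rules used, and its *set* is the union of the sets at its leaves.

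**Theorem 1.3.** *Consider a dynamic program with $R$ states and rules in total. Let $\mathrm{OPT}_k$ be the best value of a derivation from the start state of size at most $k$. For any integer $b\ge3$ there is $h=O(1+\log k/\log b)$ such that a derivation of expected value $\Omega(\mathrm{OPT}_k/h)$ can be found with work $R^{O(bh)}\,\mathrm{poly}(|\mathcal N|)$. The adaptivity and the depth are $\mathrm{poly}(b,\log k,\log R,\log|\mathcal N|)$.*

**Corollary 1.4.** *In $n$-vertex digraphs, the following ratios are attained by randomized algorithms with polylogarithmic depth and quasi-polynomial work.*

1. *$O(\log n/\log\log n)$ for maximizing $f$ over the vertices of an $s$-$t$ walk, or of a rooted arborescence, of length at most $B$. Here lengths are nonnegative integers and $B\le\mathrm{poly}(n)$.*
2. *$O(\log n\log(2f(V))/\log\log n)$ for polymatroid Steiner tree with integer-valued $f$. Here the depth has an additional factor $\log(2f(V))$.*
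3. *$O(\log^2k/\log\log k)$ for directed Steiner tree with $k$ terminals.*

In terms of these parameters, the ratios match the sequential quasi-polynomial algorithms of [GN20, GLL19]. Section 5 also gives two applications with polynomial work.

**Remark 1.5.** Let the root be a union node with one choice node per element $e$, choosing between the labels $\{e\}$ and $\emptyset$. Then $F$ is the multilinear extension. If every singleton is feasible, Theorem 1.1 gives a $(1-1/e-\epsilon)$-approximation to the multilinear relaxation in $O(\log^2(n/\epsilon)/\epsilon^3)$ rounds. This recovers the ratio of [CQ19a] with no dependence on the number of constraints. The number of queries to $f$ is nearly linear rather than quadratic.

**Remark 1.6.** Side constraints hold for the flow, and hence in expectation after rounding. With side constraints we bound adaptivity and running time, but not the depth of the computation between rounds. For general dynamic programs the work is quasi-polynomial, as it is for the sequential algorithms of [CP05, GN20].

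### 1.1 Technical overview

We update all nodes of the tree at once, so that the levels do not multiply the number of rounds. In each round, every choice node samples a child, even if the current flow hardly reaches it. Each node then receives a *gain*, which is a marginal value against sampled solutions hanging off its root path.

The gains turn $f$ into a linear objective. Along any plan they sum to at least the value of the plan. Under the current flow $x$ their expected sum is at most $F(x)/\alpha_h$. It therefore suffices to choose flows with small regret against the gains.

The obstacle is width. The gains along the optimal plan can sum to polynomially more than $\mathrm{OPT}$, so standard regret bounds need polynomially many rounds. For packing constraints, one escapes this by using that gradients only decrease as the solution grows. That property fails here, because improving a subtree makes its root more attractive.

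Two observations remove the width.

1. The lower bound on the gains survives when each gain is truncated at that node's *share* of the optimal plan. The shares are unknown, but they are fixed over time and sum to at most $(h+1)\mathrm{OPT}$.
2. Each node accumulates its gains in a weight that may grow only by a factor $1+\eta$ per round. The slow growth makes the regret analysis work. A node loses gain only in the rounds where this cap binds, and there are polylogarithmically many of those.

Each capped round costs a node at most its share, so the total loss is polylogarithmic times $\mathrm{OPT}$.

Several ingredients come from earlier work.

- Bounding the number of steps by geometric growth comes from parallel positive linear programming [LN93, You01], and is used in [CQ19a].
- Reductions from submodular maximization to online linear optimization appear in [SG08, PA24]. Updating unreached nodes resembles counterfactual regret minimization [ZJBP07].
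- The exponential density in Section 3 comes from non-oblivious local search [FW14, ZDC+22]. The map $\alpha\mapsto1-e^{-\alpha}$ is the guarantee of continuous greedy with an approximate oracle [CCPV11].
- Our potential is a smoothed norm, in the spirit of [KMS23].
- The balancing in Section 5 is classical depth reduction [Bre74, VSBR83]. Flows on unfolded dynamic programs are used with packing constraints in [BLR25].
- The lower bound nests a gadget in the style of [MSV08, Von13].

**Organization:** Section 2 fixes notation. Section 3 defines the gains. Section 4 presents the algorithm and proves Theorem 1.1. Section 5 treats dynamic programs and applications, and Section 6 proves Theorem 1.2. The last two sections are independent of each other.

## 2 Submodular set functions and recursion trees

We write $f_S(U)=f(S\cup U)-f(S)$. Monotonicity and submodularity give, for all sets,
$$f_{S'}(U)\le f_S(U)\ \text{ if }S\subseteq S',\qquad\qquad f_S(U)\le f_S(A)+f_{S\cup A}(U).\tag{1}$$
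We also use the chain rule $f_S(U\cup U')=f_S(U)+f_{S\cup U}(U')$.

**Notation.** We write $u\preceq v$ if $u$ lies in the subtree of $v$, including $u=v$. The height of that subtree is $h(v)$. Every internal node has at least one child. When a flow is rounded, a choice node with $x_v=0$ picks an arbitrary child.

The sequence $\alpha_j$ is decreasing. Since $1-e^{-a}\ge a/(1+a)$, we have $1/\alpha_j\le1/\alpha_{j-1}+1$, and so $\alpha_h\ge1/(h+1)$. The expansion $1/(1-e^{-a})=1/a+1/2+O(a)$ gives $\alpha_h=(2+o(1))/h$.

**Preprocessing:** We discard elements that occur in no label, and scale $f$ so that $f(\mathcal N)=1$. (The case $f(\mathcal N)=0$ is trivial.) Thus $\mathrm{OPT}\ge1/M$. Without side constraints, every leaf lies in some plan, so subadditivity gives $f(\mathcal N)\le N\cdot\mathrm{OPT}$.

## 3 Linearizing the objective

Given a flow $x$, we generate a random vector of gains as follows. All random choices are independent.

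1. Every choice node picks a child by the rounding rule. This determines a set $Z_v$ at *every* node. It is the label at a leaf, the set of the picked child at a choice node, and the union of the children's sets at a union node.
2. Every union node $v$ draws $\theta_v\in[0,1]$ with density
$$\rho_a(\theta)=\frac{ae^{a\theta}}{e^a-1},\qquad a=\alpha_{h(v)-1}.$$
Each child of $v$ is then *active* with probability $\theta_v$. Let $A_v$ be the union of $Z_c$ over the active children $c$.
3. The *contexts* are defined from the top. The root has context $\emptyset$. A child $c$ of a choice node $v$ has $C_c=C_v$. A child $c$ of a union node $v$ has
$$C_c=C_v\cup\bigcup\{Z_{c'}: c'\ne c\text{ is an active child of }v\}.$$
4. The *gain* $g_v$ is $f_{C_v}(E_v)$ at a leaf, $f_{C_v}(A_v)$ at a union node, and $0$ at a choice node.

All the sets are determined without consulting $f$. The gains therefore cost one round of at most $2N$ queries, and they lie in $[0,1]$.

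The first lemma holds for every flow and every outcome of the experiment.

**Lemma 3.1.** *For every plan $\pi$ there are shares $s_v\ge0$, $v\in\pi$, depending only on $\pi$ and $f$, such that*
$$\sum_{v\in\pi}s_v\le(h+1)f(\pi)\qquad\text{and always}\qquad\sum_{v\in\pi}\min\{g_v,s_v\}\ge f(\pi).$$

*Proof.* Fix a left-to-right order on the children of every node. For $v\in\pi$, let $O_v$ be the union of the labels of the leaves of $\pi$ in the subtree of $v$. Let $B_v$ be the union of the labels of the leaves of $\pi$ to the left of that subtree. Put $s_v=f_{B_v}(O_v)$ at leaves and union nodes, and $s_v=0$ at choice nodes.

By the chain rule, the shares of the leaves sum to $f(\pi)$, and the share of a union node is the sum of the shares of the leaves below it. Each leaf has at most $h$ union ancestors, which proves the first inequality.

For the second, let $a_v=f_{B_v\cup C_v}(O_v)$. We show by induction from the leaves that
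$$a_v\le\sum_{u\in\pi,\ u\preceq v}\min\{g_u,s_u\}.$$
At the root, this is the desired inequality.

At a leaf, (1) gives $a_v\le g_v$ and $a_v\le s_v$. At a choice node, $a_v=a_c$ for its child $c$ in $\pi$. At a union node, with sums over its children,
$$a_v\overset{(a)}{\le}g_v+f_{B_v\cup C_v\cup A_v}(O_v)\overset{(b)}{=}g_v+\sum_c f_{B_c\cup C_v\cup A_v}(O_c)\overset{(c)}{\le}g_v+\sum_c a_c,$$
by (a) both parts of (1), (b) the chain rule, and (c) the inclusion $C_c\subseteq C_v\cup A_v$. We also have $a_v\le s_v$, and the $a_c$ are nonnegative. Hence $a_v\le\min\{g_v,s_v\}+\sum_ca_c$, which completes the induction. ∎

The second lemma says that the rounded flow collects an $\alpha_h$-fraction of its own gains.

**Lemma 3.2.** $\mathbb E\langle g,x\rangle\le F(x)/\alpha_h$.

*Proof.* The context $C_v$ is independent of the random choices made in the subtree of $v$. The gains in that subtree depend only on those choices and on $C_v$. We prove by induction that, for every node $v$ with $x_v>0$ and every fixed value $C$ of its context,
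$$\mathbb E\sum_{u\preceq v}\frac{x_u}{x_v}\,g_u\le\frac{\mathbb E f_C(Z_v)}{\alpha_{h(v)}}.\tag{2}$$
At the root, this is the lemma.

At a leaf, (2) is an equality. At a choice node, average (2) over the children with weights $x_c/x_v$, and use $\alpha_{h(c)}\ge\alpha_{h(v)}$.

Let $v$ be a union node, and let $a=\alpha_{h(v)-1}$. Define the polynomial $\phi(\theta)=\mathbb E[f_C(A_v)\mid\theta_v=\theta]$. Then $\phi(0)=0$ and $\phi(1)=\mathbb Ef_C(Z_v)$. Differentiating with respect to each child's activation probability gives
$$\phi'(\theta)=\sum_c\mathbb E\,[f_{C_c}(Z_c)\mid\theta_v=\theta].$$
Each child has $x_c=x_v$ and $\alpha_{h(c)}\ge a$. Apply (2) to each child after conditioning on $\theta_v$ and $C_c$. The left side of (2) for $v$ is then at most
$$\int_0^1\rho_a(\theta)\Big(\phi(\theta)+\frac{\phi'(\theta)}a\Big)d\theta=\frac{\big[e^{a\theta}\phi(\theta)\big]_0^1}{e^a-1}=\frac{\phi(1)}{1-e^{-a}}=\frac{\mathbb Ef_C(Z_v)}{\alpha_{h(v)}}.\qquad∎$$

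## 4 Parallel maximization over a recursion tree

We assume $\epsilon\le1/10$ and prove the ratio $(1-7\epsilon)\alpha_h$. Rescaling $\epsilon$ gives Theorem 1.1. The parameters are
$$\delta=\frac{\epsilon}{NM},\qquad\gamma=\frac{\epsilon}{\ln(1/\delta)},\qquad q=1-\gamma,\qquad\eta=\epsilon\gamma,$$
$$\tau=1+\Big\lceil\log_{1+\eta}\frac1{\eta\delta}\Big\rceil,\qquad T=\Big\lceil\frac{(h+1)\tau}\epsilon\Big\rceil.$$
Note that $N\delta\le\epsilon\,\mathrm{OPT}$. For a vector $w$ of positive weights on the nodes, let
$$\Phi(w)=\max_{x\in P}\sum_vw_vx_v^q.$$
The objective is strictly concave, so it has a unique maximizer $x^*(w)$. The algorithm is given in Figure 1.

```
parallel-recursive-greedy(f, 𝒯, P, ε)

1. w_v ← δ for every node v
2. for t = 1, ..., T
   A. compute x^t ∈ P within δ of x*(w) in every coordinate
   B. sample gains g^t for x^t, as in Section 3       // one round
   C. w_v ← w_v + min{ g^t_v , η·w_v } for every node v
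3. return x^t for a uniformly random t ∈ {1, ..., T}
```

**Figure 1:** A parallel replacement for the recursive greedy algorithm.

The analysis has three parts. Section 4.1 bounds the growth of $\Phi$ by the gains that the flows collect. Section 4.2 shows that $\Phi$ ends up close to $T\cdot\mathrm{OPT}$, and deduces the ratio. Section 4.3 counts rounds and work.

### 4.1 Growth of the potential

We first show that a small multiplicative increase in the weights changes $\Phi$ by little more than its first-order estimate.

**Lemma 4.1.** *Let $x=x^*(w)$ and $0\le\Delta\le\eta w$. Then*
$$\Phi(w+\Delta)\le\Phi(w)+(1+\epsilon)\sum_v\Delta_vx_v^q.$$

*Proof.* Ignore the coordinates that vanish on all of $P$. Every other coordinate of $x$ is positive, since $z^q$ has infinite derivative at $0$. Fix $y\in P$. Optimality of $x$ gives $\sum_vqw_vx_v^{q-1}(y_v-x_v)\le0$. Writing $z_v=y_v/x_v$ and $r_v=\Delta_v/w_v$, we have
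$$\begin{aligned}\sum_v(w_v+\Delta_v)y_v^q-\Phi(w)&\overset{(a)}\le\sum_vw_vx_v^q\big[(1+r_v)z_v^q-qz_v-\gamma\big]\\&\overset{(b)}\le\sum_v\gamma w_vx_v^q\big[(1+r_v)^{1/\gamma}-1\big]\\&\overset{(c)}\le(1+\epsilon)\sum_v\Delta_vx_v^q.\end{aligned}$$
Here (a) subtracts the optimality condition. Step (b) is the weighted AM-GM inequality $(1+r)z^q\le\gamma(1+r)^{1/\gamma}+qz$. Step (c) uses $e^u-1\le(1+\epsilon)u$ for $u=r_v/\gamma\le\epsilon$. Maximizing over $y$ proves the lemma. ∎

**Lemma 4.2.** *The final weights $\hat w$ always satisfy*
$$\Phi(\hat w)\le\epsilon\,\mathrm{OPT}+(1+3\epsilon)\sum_{t=1}^T\big(\langle g^t,x^t\rangle+2\epsilon\,\mathrm{OPT}\big).$$

*Proof.* Initially $\Phi\le N\delta\le\epsilon\,\mathrm{OPT}$.

Since $\delta^{-\gamma}=e^\epsilon$, we have $z^q\le e^\epsilon z$ for $\delta\le z\le1$, and $z^q\le e^\epsilon\delta$ for $0\le z<\delta$. So in iteration $t$, every node satisfies $x^*_v(w)^q\le e^\epsilon(x^t_v+2\delta)$.

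The increments satisfy $\Delta_v\le g_v^t\le1$. By Lemma 4.1, iteration $t$ raises $\Phi$ by at most
$$(1+\epsilon)e^\epsilon\big(\langle g^t,x^t\rangle+2N\delta\big).$$
Finally, $(1+\epsilon)e^\epsilon\le1+3\epsilon$. ∎

### 4.2 Approximation ratio

Call node $v$ *capped* in iteration $t$ if $g_v^t>\eta w_v$ in step 2.C.

**Lemma 4.3.** *Each node is capped at most $\tau$ times. Consequently, for every node $v$ and every $s\ge0$,*
$$\hat w_v\ge\sum_{t=1}^T\min\{g_v^t,s\}-\tau s.$$

*Proof.* If $v$ is capped, then $w_v<1/\eta$ before the update, and the update multiplies $w_v$ by $1+\eta$. The weight starts at $\delta$ and never decreases, so this happens at most $\tau$ times.

In every other iteration, $w_v$ increases by $g_v^t\ge\min\{g_v^t,s\}$. The capped iterations contribute at most $\tau s$ to the sum in the statement. ∎

The bound holds for all $s$ simultaneously. This is why the algorithm does not need to know the shares.

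**Lemma 4.4.** *We always have $\Phi(\hat w)\ge(1-\epsilon)\,T\cdot\mathrm{OPT}$.*

*Proof.* For a plan $\pi$ with shares $s_v$,
$$\sum_{v\in\pi}\hat w_v\overset{(a)}\ge\sum_{t=1}^T\sum_{v\in\pi}\min\{g_v^t,s_v\}-\tau\sum_{v\in\pi}s_v\overset{(b)}\ge\big(T-(h+1)\tau\big)f(\pi)\overset{(c)}\ge(1-\epsilon)Tf(\pi),$$
by (a) Lemma 4.3, (b) Lemma 3.1, and (c) the choice of $T$.

Average this over an optimal random plan, and let $y\in P$ be its marginals. We obtain $\langle\hat w,y\rangle\ge(1-\epsilon)T\cdot\mathrm{OPT}$. Since $y_v^q\ge y_v$, we have $\Phi(\hat w)\ge\langle\hat w,y\rangle$. ∎

**Lemma 4.5.** *The output $\hat x$ satisfies $\mathbb EF(\hat x)\ge(1-7\epsilon)\,\alpha_h\,\mathrm{OPT}$.*

*Proof.* By Lemmas 4.2 and 4.4, every execution has
$$\frac1T\sum_{t=1}^T\langle g^t,x^t\rangle\ge\Big(\frac{1-2\epsilon}{1+3\epsilon}-2\epsilon\Big)\mathrm{OPT}\ge(1-7\epsilon)\,\mathrm{OPT}.$$
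The flow $x^t$ is fixed before $g^t$ is sampled. Lemma 3.2, applied conditionally on the earlier iterations, gives $\mathbb E\langle g^t,x^t\rangle\le\mathbb EF(x^t)/\alpha_h$. Taking expectations finishes the proof. ∎

### 4.3 Iteration count, oracle calls and implementation details

Let $L=\ln(NM/\epsilon)$. Then $1/\eta=L/\epsilon^2$, $\tau=O(L^2/\epsilon^2)$ and $T=O(hL^2/\epsilon^3)$. Each iteration makes one round of at most $2N$ queries. It remains to implement step 2.A, which does not involve $f$.

**With side constraints:** The weights lie in $[\delta,\delta+T]$, and the objective is strongly concave with modulus $q\gamma\delta$. A point of $P$ whose objective value is within $q\gamma\delta^3/2$ of the maximum is therefore within $\delta$ of $x^*(w)$. This accuracy is inverse polynomial. It is reached in polynomial time by the Frank–Wolfe method applied to $\sum_vw_v(x_v+\zeta)^q$, for a sufficiently small inverse-polynomial $\zeta$.

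**Without side constraints:** Here $x^*(w)$ has a closed form. Compute from the leaves upward
$$W_v=\begin{cases}w_v&\text{at a leaf,}\\ w_v+\sum_cW_c&\text{at a union node,}\\ w_v+\big(\sum_cW_c^{1/\gamma}\big)^\gamma&\text{at a choice node.}\end{cases}$$
By induction and Hölder's inequality, the best contribution of the subtree of $v$, given $x_v$, is $W_vx_v^q$. It is attained when every choice node splits its flow in proportion to $W_c^{1/\gamma}$.

After merging adjacent choice nodes, the tree has depth $O(h)$. The flow, the sets $Z_v$ and the contexts are then computed by a constant number of sweeps over its levels. Each level takes logarithmic depth, and a sweep takes $O(N|\mathcal N|)$ work. We count arithmetic operations at unit cost. This completes the proof of Theorem 1.1.

## 5 Dynamic programs and applications

### 5.1 From dynamic programs to recursion trees

*Proof of Theorem 1.3.* We use two kinds of *tasks*. A completion of the task $[A]$ is a derivation from $A$. A completion of $[A/B]$ is a derivation from $A$ with exactly one unexpanded leaf, the *hole*, whose state is $B$. Tasks have the following expansions.

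- $[A]$ expands to the set $E$, for each rule $A\to E$.
- $[A/A]$ expands to the empty set.
- $[A]$ splits into $[A/X],[Y],[Z]$, for each rule $X\to YZ$.
- $[A/B]$ splits into $[A/X],[Y/B],[Z]$, for each rule $X\to YZ$ or $X\to ZY$.

Completions of the three parts of a split glue to a completion of the original task. So every set produced by repeated expansion of the start task is the set of a derivation.

Conversely, we claim that every completion of size less than $2^j$ is produced with at most $2j$ nested splits. This is clear for $j=0$. For the inductive step, we may assume that the size is at least $2^{j-1}$.

For a completion of $[A]$, split at a deepest node $X$ whose subtree has size at least $2^{j-1}$. All three parts then have size less than $2^{j-1}$.

For a completion of $[A/B]$, split at the deepest such node on the path to the hole. The parts $[A/X]$ and $[Y/B]$ have size less than $2^{j-1}$. The part $[Z]$ has size less than $2^j$ and no hole, so one further split reduces it as in the previous case. This proves the claim.

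Let $j=\lfloor\log_2k\rfloor+1$, $\ell=\lfloor\log_3b\rfloor$ and $h=\lceil(2j+1)/\ell\rceil$. Expanding a task for $\ell$ levels yields a list of at most $b$ tasks and sets. There are at most $(3R)^b$ ways to do so.

Represent a task by a choice node with one union child for each of these ways. The children of that union node are leaves for the sets and choice nodes for the tasks in the list. Begin with the start task and stop after $h$ levels of union nodes. Then, from the bottom up, delete every childless choice node and every union node that has lost a child.

The resulting tree has height at most $h$ and $R^{O(bh)}$ nodes. Every plan gives a derivation. By the claim, every derivation of size at most $k$ is given by a plan. Apply Theorem 1.1 with $\epsilon=1/2$ and round the flow. ∎

### 5.2 Orienteering and Steiner problems

*Proof of Corollary 1.4.*

**Walks.** Use states $(u,v,\beta)$ with $0\le\beta\le B$, standing for $u$-$v$ walks of length at most $\beta$. The binary rules are
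$$(u,v,\beta)\to(u,z,\beta')\,(z,v,\beta-\beta').$$
We add the rule $(u,v,\beta)\to\{u,v\}$ whenever $u=v$ or $uv$ is an arc of length at most $\beta$. Removing cycles between consecutive first visits, and after the last one, shows that some optimal walk has at most $n^2$ arcs. Apply Theorem 1.3 with $k=n^2$ and $b=\Theta(\log n)$.

**Arborescences.** Use states $(v,\beta)$ with the rules $(v,\beta)\to\{v\}$ and
$$(v,\beta)\to(v,\beta')\,(u,\beta-\beta'-\mathrm{len}(vu))\qquad\text{for each arc }vu,$$
whenever both budgets are nonnegative. A derivation gives arcs of total length at most $\beta$ through which all its vertices are reachable from $v$. Every arborescence with $k$ arcs and length at most $\beta$ has a derivation of size $k$. Take $k=n$ and $b=\Theta(\log n)$.

**Steiner problems.** In polymatroid Steiner tree, we want a shortest rooted arborescence whose vertex set has value $f(V)$. Let $\Lambda^*$ be the optimal length. We may assume $\Lambda^*>0$. Since $\Lambda^*$ is within a factor $n$ of some arc length, polynomially many parallel guesses include a value $\Lambda\in[\Lambda^*,2\Lambda^*]$. Round all lengths up to multiples of $\Lambda/n$. The optimum then has length at most $2\Lambda$, which is $2n$ units.

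Starting from $S=\emptyset$, repeatedly run the arborescence algorithm on $f_S$ with this budget, and add the resulting vertices to $S$. The optimal tree has $f_S$-value $f(V)-f(S)$. So each repetition multiplies the expected deficit $f(V)-f(S)$ by $1-\Omega(1/h)$.

After $O(h\log(2f(V)))$ repetitions, the expected deficit is at most $1/2$. By integrality it is zero with probability at least $1/2$. The total length is $O(h\log(2f(V)))\Lambda^*$. We return the shortest feasible solution over all guesses.

For directed Steiner tree, $f$ counts terminals. In the metric closure, an optimal tree has at most $2k$ arcs. Taking $b=\Theta(\log k)$ gives $h=O(\log k/\log\log k)$. ∎

### 5.3 Polynomial work

**Recursion trees of any height:** *Every recursion tree with $N$ nodes and no side constraints admits an $O(\log N)$-approximation with polynomial work and polylogarithmic depth.*

We balance the tree as in [Bre74]. Make it binary, and choose a node $v$ whose subtree $\mathcal T_v$ holds between one third and two thirds of the leaves. Let $\mathcal T'$ describe the plans that avoid $v$. Let $\mathcal T''$ describe what a plan containing $v$ can do outside $\mathcal T_v$. Both are obtained by deleting nodes, and both use only leaves outside $\mathcal T_v$.

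The original tree is equivalent to a choice between $\mathcal T'$ and the union of $\mathcal T''$ with $\mathcal T_v$, where we omit either of $\mathcal T'$ and $\mathcal T''$ if it is empty. Recursing on the three pieces gives height $O(\log N)$ and size $3^{O(\log N)}$, and Theorem 1.1 applies. This covers, for example, $s$-$t$ paths in series-parallel digraphs with a given decomposition.

**Polymatroid Steiner tree in a tree:** *If the input graph is a rooted tree of depth $d\geq1$, then an $O(d\log(2f(V)))$-approximation can be found in polynomial time with $\mathrm{poly}(d,\log n,\log f(V))$ adaptivity.*

Represent each vertex $v$ by a union node. Its children are the leaf $\{v\}$ and, for each child $u$ of $v$, a choice between $\emptyset$ and the node of $u$. Let $P$ require the expected length to be at most the guess $\Lambda$.

The optimal tree is feasible and removes the whole deficit, so we may take $M=1$. Each application of Theorem 1.1 has expected length at most $\Lambda$ and removes an $\Omega(1/d)$-fraction of the deficit in expectation. Repeating as above, and applying Markov's inequality to the deficit and to the length, gives the bound with constant probability.

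## 6 Optimality of the approximation ratio

*Proof of The 1.2.* Let $\delta=\epsilon/(4h)$ and $r=\lceil2\ln(1/\delta)/\delta\rceil$, and let $m$ be large.

The tree $\mathcal T_0$ is a leaf labeled by one element. The tree $\mathcal T_j$ has a union root with $m$ choice children. Each of these has $r$ copies of $\mathcal T_{j-1}$ as its children, and all copies use disjoint elements. Thus $\mathcal T_h$ has $N=\Theta(m^h)$ nodes for fixed $h$ and $\epsilon$.

Define
$$\xi(u)=\begin{cases}e^{-u}&0\le u\le\delta,\\ e^{-\delta}(1+\delta-u)&\delta\le u\le1.\end{cases}$$
This function is positive, decreasing, convex and continuously differentiable, and $\xi(u)\le e^{-u}$.

We construct a random function $f_j$ and a fixed function $\bar f_j$, both with values in $[0,1]$. Let $f_0(S)=\bar f_0(S)=|S|$.

For $j\ge1$, put an independent copy of $f_{j-1}$ on each copy $(i,o)\in[m]\times[r]$ of $\mathcal T_{j-1}$. Let $y_{i,o}$ be its value on the part of $S$ in that copy. Choose $\sigma(1),\dots,\sigma(m)\in[r]$ independently and uniformly, and set
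$$u=\frac1m\sum_iy_{i,\sigma(i)},\qquad v=\frac1m\sum_i\sum_{o\ne\sigma(i)}y_{i,o},\qquad f_j(S)=\min\{1-\delta,\ 1-e^{-v}\xi(u)\}.$$
Let $\bar y_{i,o}$ be the corresponding values of $\bar f_{j-1}$, and set
$$\bar z=\frac1m\sum_{i,o}\bar y_{i,o},\qquad\bar f_j(S)=\min\{1-\delta,\ 1-e^{-\bar z}\}.$$
We verify four properties.

*(i) The function $f_j$ is normalized, monotone and submodular.* By induction, $u$ and $v$ are normalized monotone submodular functions of $S$. Adding an element changes only one of them, by an amount that does not increase as $S$ grows. Both partial derivatives of $1-e^{-v}\xi(u)$ are nonnegative and are nonincreasing in each variable. The composition is therefore monotone and submodular, and it vanishes at $\emptyset$. Truncation at a constant preserves these properties.

*(ii) Some plan has $f_j$-value at least $1-j\delta$.* Follow $\sigma$ at every level. By induction, $u\ge1-(j-1)\delta\ge\delta$. Hence $\xi(u)\le1+\delta-u\le j\delta$.

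*(iii) Every plan has $\bar f_j$-value at most $\alpha_j$.* A plan uses one copy for each $i$. By induction, $\bar z\le\alpha_{j-1}$.

*(iv) For each fixed $S$, $\Pr[f_h(S)\ne\bar f_h(S)]\le Ne^{-m\delta^2/2}$.* Call a union node *bad* if
$$\bar z<\ln(1/\delta)\qquad\text{and}\qquad\frac1m\sum_i\bar y_{i,\sigma(i)}>\delta.$$
The numbers $\bar y_{i,o}$ are not random. When the first condition holds, the average in the second has mean $\bar z/r\le\delta/2$. By Hoeffding's inequality, a node is bad with probability at most $e^{-m\delta^2/2}$.

Suppose that no node is bad. By induction, $y=\bar y$ at each union node, so $u+v=\bar z$. If $\bar z\ge\ln(1/\delta)$, both functions equal $1-\delta$, because $\xi(u)\le e^{-u}$. Otherwise $u\le\delta$ and $e^{-v}\xi(u)=e^{-\bar z}$. In both cases the functions agree, which proves (iv).

Now fix the random bits of an algorithm that makes $Q$ queries, and run it on $\bar f_h$. This determines at most $Q+1$ sets, counting the output. Suppose that $Q+1\le\delta e^{m\delta^2/2}/N$. By (iv), with probability at least $1-\delta$, the function $f_h$ agrees with $\bar f_h$ on all these sets. In that event the run on $f_h$ is identical, and by (iii) its output has value at most $\alpha_h$.

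The expected value of the output is therefore at most $\alpha_h+\delta$. By (ii), $\mathrm{OPT}\ge1-h\delta$. So for some realization of $f_h$, the ratio is at most
$$\frac{\alpha_h+\delta}{1-h\delta}<\alpha_h+\epsilon.$$
Since $m=\Theta(N^{1/h})$, the condition on $Q$ allows $\exp(cN^{1/h})$ queries for some $c>0$ and all large $m$. ∎

## References

- **[BLR25]** É. Bamas, S. Li, L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.
- **[Bre74]** R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.
- **[BRS19a]** E. Balkanski, A. Rubinstein, Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. SODA 2019.
- **[BRS19b]** E. Balkanski, A. Rubinstein, Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC 2019.
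- **[BS18]** E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC 2018.
- **[CCC+99]** M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 1999.
- **[CCPV11]** G. Călinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- **[CEK06]** C. Chekuri, G. Even, G. Kortsarz. A greedy approximation algorithm for the group Steiner problem. *Discrete Appl. Math.*, 2006.
- **[CP05]** C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.
- **[CQ19a]** C. Chekuri, K. Quanrud. Submodular function maximization in parallel via the multilinear relaxation. SODA 2019. arXiv:1807.08678.
- **[CQ19b]** C. Chekuri, K. Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. STOC 2019.
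- **[CZ05]** G. Călinescu, A. Zelikovsky. The polymatroid Steiner problems. *J. Comb. Optim.*, 2005.
- **[EN19]** A. Ene, H. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. SODA 2019.
- **[ENV19]** A. Ene, H. Nguyen, A. Vladu. Submodular maximization with matroid and packing constraints in parallel. STOC 2019.
- **[FW14]** Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- **[GKR00]** N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
- **[GLL19]** F. Grandoni, B. Laekhanukit, S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. STOC 2019.
- **[GN20]** R. Ghuge, V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. SODA 2020.
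- **[KMS23]** T. Kesselheim, M. Molinaro, S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. SODA 2023.
- **[LN93]** M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
- **[MSV08]** V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC 2008.
- **[PA24]** M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS 2024.
- **[SG08]** M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. NIPS 2008.
- **[Von13]** J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- **[VSBR83]** L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.*, 1983.
- **[You01]** N. Young. Sequential and parallel algorithms for mixed packing and covering. FOCS 2001.
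- **[ZDC+22]** Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML 2022.
- **[ZJBP07]** M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS 2007.
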